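# A SHORT PROOF THAT POSITIVE SEMIDEFINITE AND EUCLIDEAN DISTANCE MATRIX COMPLETION ARE POLYNOMIAL FOR FIXED FILL-IN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a rational symmetric matrix be specified on the edges of a graph $G$ and on part of its diagonal. Laurent proved that, when the minimum fill-in of $G$ is fixed, one can decide in polynomial time in the bit model whether a positive semidefinite or Euclidean distance matrix completion exists, and find a rational completion if there is one. Her proof relies on two theorems of Khachiyan and Porkolab about semidefinite programming in fixed dimension. We give a short proof that uses neither. Schur complements turn the problem into a system of matrix inequalities of constant order, and Helly's theorem lets us examine these a constant number at a time. The remaining tools are Tarski's theorem, with no complexity bound, and algorithms for polynomials in one variable. We also give an instance with minimum fill-in at most 2 that has a real positive semidefinite completion but no rational one.

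**Key words.** matrix completion, positive semidefinite matrix, Euclidean distance matrix, chordal graph, minimum fill-in, Helly's theorem, bit model

**AMS subject classifications.** 05C50, 15A83, 52A35, 90C22

## 1. Introduction.

**1.1. The completion problems.** The subject of this paper is the exact solution of four matrix completion problems. The input is a graph $G=(V,E)$ with $V=[1,n]$, a set $S\subseteq V$ and a vector $a\in\mathbf Q^{S\cup E}$. A real symmetric matrix $X$ *extends* $a$ if

$$x_{ii}=a_i\ \ (i\in S),\qquad x_{ij}=a_{ij}\ \ (ij\in E).$$

We write $X\succeq0$ when $X$ is positive semidefinite (psd). We call $X$ a *distance matrix* when $x_{ij}=\|u_i-u_j\|^2$ for some points $u_i$ of a Euclidean space.

**(P)** *Decide whether some psd matrix extends $a$.*

**(D)** *With $S=V$ and all $a_i=0$, decide whether some distance matrix extends $a$.*

Problems $(\mathbf P^{\mathbf Q})$ and $(\mathbf D^{\mathbf Q})$ ask for a rational matrix of the required kind, or for the answer that there is none. To treat the problems together, we let *admissible* mean "psd" in the first case and "a distance matrix" in the second. A *completion* is an admissible matrix extending $a$.

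A graph is *chordal* if all its induced circuits are triangles. The *minimum fill-in* of $G$ is the least number of new edges that make $G$ chordal. Running times refer to the bit model, except in Section 5.1.

**1.2. Earlier work.** For a chordal graph and $S=V$, a completion exists as soon as every fully specified principal submatrix is admissible. This is due to Grone, Johnson, Sá and Wolkowicz [7] for psd matrices, and to Bakonyi and Johnson [2] for distance matrices. Building on these results, Laurent [13] proved the following.

THEOREM 1.1. *For each fixed integer $m\ge0$, there are polynomial time algorithms for* (P), (P$^{\mathbf Q}$), (D) *and* (D$^{\mathbf Q}$) *on the graphs of minimum fill-in $m$.*

Her proof has two parts. For $m=0$ it passes through a chain of chordal supergraphs, analyses their maximal cliques, and bounds the bitlengths along the chain. For $m\ge1$ it produces a linear matrix inequality of order up to $n^2$ in $m+1$ variables. Real solvability is then decided by a theorem of Porkolab and Khachiyan [15], which rests on efficient decision methods for the reals. Rational solutions come from their extension of Lenstra's integer programming algorithm to convex semialgebraic sets [11].

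Safey El Din and Zhi [17] later gave a more direct algorithm for rational points in such sets. It uses efficient quantifier elimination, sampling of semialgebraic sets and rational parametrizations. Fomin, Golovach, Ramanujan and Saurabh [6] treat the variant of (D) in which both the fill-in and the embedding dimension are fixed, again through a general algorithm of real algebraic geometry.

**1.3. The present proof.** We prove Theorem 1.1 without assuming any of these results. The main observation is that the large matrix inequality can be replaced by many inequalities of order $2m+1$. By Helly's theorem we only need to look at $m+2$ of them at a time. Each question about such a subsystem is a *fixed* formula, whose quantifiers can be eliminated once and for all, at a cost independent of the input. Irrational coefficients are removed by averaging each over its conjugates. The chordal case comes down to one triangular linear system, so it needs no analysis of bitlengths.

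Several ingredients are borrowed. From [13] come the use of variables on the fill edges, the large common value on the free diagonal, and the elimination of specified rows. The recursion of Section 3 is a form of the known Cholesky-type construction of chordal completions; see [21]. Helly-type arguments are standard in fixed dimension [5, 15]. The distinction in Section 4.3 between convex sets with and without interior, and the descent to a rational hyperplane, appear in [17]. Field traces are used for descent to $\mathbf Q$ in [10, 12]. Our contribution is the reduction to constant size and the short argument that it permits. We do not improve the exponent of the running time.

Section 2 lists the classical facts that we use. Sections 3 and 4 contain the proof, and Section 5 gives two complements.

## 2. Preliminaries.

We write $X[K]$ for the principal submatrix indexed by $K$. Gaussian elimination solves rational linear systems, and tests whether a rational matrix is psd, in polynomial time [8].

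**2.1. Schur complements and distance matrices.** The next lemma is well known [1]. Empty blocks are allowed.

LEMMA 2.1. *Let $M=\begin{pmatrix}A&B\\B^T&W\end{pmatrix}$ be symmetric. If $M\succeq0$, then $A\succeq 0$ and $AY=B$ has a solution $Y$. If $A\succeq0$ and $AY=B$, then $M\succeq0$ if and only if $W-Y^TAY\succeq0$.*

*Proof.* If $M\succeq0$ and $A\xi=0$, the quadratic form of $M$ vanishes at $(\xi,0)$. This vector is then in the kernel of $M$, so $B^T\xi=0$. Hence the columns of $B$ lie in the range of $A$. If $AY=B$, the value of the form at $(\xi,\eta)$ is
$$(\xi+Y\eta)^TA(\xi+Y\eta)+\eta^T(W-Y^TAY)\eta .\qquad\square$$

Let $X$ be symmetric with zero diagonal, and let $o$ be one of its indices. Define $\varphi_o(X)$ to be the matrix with entries $\frac12(x_{io}+x_{jo}-x_{ij})$ for $i,j\ne o$. The map $\varphi_o$ is a bijection onto the symmetric matrices of order one less. Points $u_i$ have distance matrix $X$ exactly when the vectors $u_i-u_o$ have Gram matrix $\varphi_o(X)$. This gives Schoenberg's criterion [19]:

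$$X\text{ is a distance matrix}\iff\varphi_o(X)\succeq0.\tag{2.1}$$

**2.2. The theorems of Helly and Tarski.** Helly's theorem [9] says that finitely many convex subsets of $\mathbf R^d$ have a common point if every $d+1$ or fewer of them do.

A *formula* is built from polynomial equations and inequalities with integer coefficients, using Boolean connectives and quantifiers over $\mathbf R$. Tarski's theorem [20] says that every formula is equivalent to one without quantifiers. We apply it only to finitely many formulas, which depend on $m$ alone.

LEMMA 2.2. *Fix formulas $\Phi(t)$ and $\Psi(t,y)$, where $y$ is a single variable. Given a rational vector $t$, one can in polynomial time*

(i) *decide $\Phi(t)$;*

(ii) *find a nonzero polynomial in $\mathbf Q[y]$ vanishing on the boundary of $\{y\in\mathbf R\mid\Psi(t,y)\}$.*

*Proof.* Substitute $t$ into the finitely many fixed polynomials of an equivalent formula without quantifiers. For (i), read off their signs. For (ii), multiply those that do not become identically zero. Away from the roots of the product, all signs are locally constant. $\square$

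**2.3. Polynomials in one variable.** Given a nonzero $p\in\mathbf Q[y]$, one can in polynomial time factor $p$ over $\mathbf Q$ [14]. By root isolation, one can also find in polynomial time a rational point in each open interval into which the real roots of $p$ divide the line [3, Chap. 10].

For an algebraic number $\alpha$ with minimal polynomial $y^e+by^{e-1}+\cdots$, let $\tau(\alpha):=-b/e$ be the mean of its conjugates. For every number field $L$ containing $\alpha$ we have $\tau(\alpha)=\mathrm{Tr}_{L/\mathbf Q}(\alpha)/[L:\mathbf Q]$. Hence *$\tau$ is $\mathbf Q$-linear and is the identity on $\mathbf Q$.*

## 3. Completion for Chordal Graphs.

The nodes of a chordal graph $H$ can be numbered in polynomial time so that, for each $v$, the set $N_v$ of neighbours $j<v$ is a clique [16]. Fix such a numbering and put $K_v:=N_v\cup\{v\}$.

THEOREM 3.1. *Let $H$ be chordal, let $x\in\mathbf R^{V\cup E(H)}$, and suppose that every $x[K_v]$ is admissible. Then $x$ has a completion. If $x$ is rational, a rational completion can be found in polynomial time.*

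*Proof.* We start from $x[K_1]$ and add one node at a time. Let $X'$ be the completion already built on $[1,v-1]$.

In the psd case, Lemma 2.1 applied to $x[K_v]$ gives a vector $c$, supported on $N_v$, such that $x_{vv}\ge c^TX'c$ and

$$x_{iv}=\sum_{j\in N_v}c_j\,x_{ij}\tag{3.1}$$

for $i\in N_v$. Use (3.1) to define $x_{iv}$ for the other $i<v$. The enlarged matrix $\begin{pmatrix}X'&X'c\\c^TX'&x_{vv}\end{pmatrix}$ is psd, again by Lemma 2.1.

In the distance case, we may assume $N_v\neq\emptyset$, since otherwise we can join $v$ to node 1 by an edge of value 0. Choose $o\in N_v$ and perform the same step on $\varphi_o(X')$ and $\varphi_o(x[K_v])$. By (2.1), the result is the image under $\varphi_o$ of a distance matrix extending both $X'$ and $x[K_v]$. Its new entries are

$$x_{iv}=x_{io}+x_{vo}-\sum_{j\in N_v\setminus\{o\}}c_j\,(x_{io}+x_{jo}-x_{ij}).\tag{3.2}$$

Now let $x$ be rational. The vector $c$ used at node $v$ is any solution of a linear system formed from the input block $x[K_v]$ alone. So all these vectors can be computed in advance, in polynomial time. The equations (3.1), or (3.2), for all the missing entries then form a single rational linear system of polynomial size. Ordered by $v$, it is triangular with unit diagonal, and Gaussian elimination finds its unique solution in polynomial time. $\square$

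## 4. Completion for Graphs with Fixed Minimum Fill-In.

Let $G$ have minimum fill-in $m$. By enumeration, find $m$ new edges that turn $G$ into a chordal graph $H$. Let $U$ be the set of their endnodes, so $|U|\le2m$. For $z\in\mathbf R^{m+1}$, extend $a$ to $x=x(z)\in\mathbf R^{V\cup E(H)}$ by putting $z_1,\dots,z_m$ on the new edges and $z_{m+1}$ on all nodes outside $S$. Consider the condition

$$x(z)[K_v]\text{ is admissible for every }v\in V.\tag{4.1}$$

A completion of $a$ gives a solution of (4.1) once its free diagonal entries are raised to a common integer value. This solution is rational if the completion is. Theorem 3.1 gives the converse, with a polynomial construction in the rational case. It therefore suffices to solve (4.1) over $\mathbf R$ and over $\mathbf Q$.

A reader who takes the results of [11, 15] as given, as is done in [13], can stop here, since by (2.1) condition (4.1) is a block diagonal linear matrix inequality in $m+1$ variables. The rest of this section replaces those results.

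**4.1. Reduction to matrices of constant order.** A *pencil* is a symmetric matrix whose entries are affine functions of $z$ with rational coefficients.

LEMMA 4.1. *One can construct in polynomial time pencils $M_1,\dots,M_s$ of order $2m+1$, with $s\le n^2$, such that* (4.1) *implies*

$$M_1(z)\succeq0,\ \dots,\ M_s(z)\succeq0,\tag{4.2}$$

*and every solution of* (4.2) *satisfies* (4.1) *once $z_{m+1}$ is made large enough. For a rational solution, a suitable rational value of $z_{m+1}$ can be found in polynomial time.*

*Proof.* We treat each clique $K=K_v$ separately. The first step confines the variables to a small principal block.

In the distance case, replace $x[K]$ by $\varphi_o(x[K])$, choosing $o\in K$ outside $U$ if possible. Whether or not $K\subseteq U$, variables then occur only in entries with both indices in $U$.

In the psd case, replace $x[K]$ by its principal submatrices $x[(K\cap S)\cup\{w\}]$ for $w\in K$. In each of them, variables occur only in entries with both indices in $U\cup\{w\}$. Suppose these submatrices are psd at some $z$, and write

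$$x[K]=\begin{pmatrix}A&B\\B^T&W+z_{m+1}I\end{pmatrix},\qquad A=x[K\cap S],$$

where $A,B,W$ do not involve $z_{m+1}$. Then $A\succeq0$, and Lemma 2.1, applied to one column of $B$ at a time, shows that $AY=B$ has a solution. Hence $x[K]\succeq0$ as soon as $z_{m+1}$ is at least the sum of the absolute values of the entries of $W-Y^TAY$. The largest of these bounds serves for all the cliques.

In both cases we now have pencils which, after reordering indices, have the form $\begin{pmatrix}A&B\\B^T&W(z)\end{pmatrix}$ with $A,B$ constant and $W(z)$ of order at most $2m+1$. If $A\succeq0$ and $AY=B$ has a solution, replace the pencil by $W(z)-Y^TAY$. Otherwise replace it by the matrix $(-1)$. By Lemma 2.1 the solution set is unchanged. Finally, pad with zeros to order $2m+1$. $\square$

Theorem 1.1 now follows from the next statement, with $d=m+1$ and $k=2m+1$.

PROPOSITION 4.2. *Fix $d$ and $k$. Given pencils $M_1,\dots,M_s$ of order $k$ in $d$ variables, one can in polynomial time*

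(i) *decide whether* (4.2) *has a real solution;*

(ii) *find a rational solution of* (4.2)*, or decide that there is none.*

**4.2. Deciding existence of a real solution.** Consider the convex sets

$$C_j:=\{z\in\mathbf R^d\mid M_j(z)\succeq0\},\qquad C:=\bigcap_{j=1}^sC_j,\qquad C_J:=\bigcap_{j\in J}C_j,$$

where $J$ runs over the $s^{d+1}$ tuples in $[1,s]^{d+1}$. Since $d$ and $k$ are fixed, the statement "$z\in C_J$" is one fixed formula in $z$ and the coefficients of the $d+1$ pencils involved.

*Proof of Proposition* 4.2 (i). By Helly's theorem, $C\ne\emptyset$ if and only if $C_J\ne\emptyset$ for every $J$. Lemma 2.2 (i) decides each of these conditions. $\square$

**4.3. Constructing a rational solution.** We list polynomially many rational hyperplanes and search in each of them.

*Proof of Proposition* 4.2 (ii). We use induction on $d$. For $d=0$ we only have to test constant matrices.

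Let $d\ge1$, and let $\pi(z):=z_1$. Every hyperplane of $\mathbf R^d$ has an equation

$$z_h=\alpha_0+\alpha_1z_1+\dots+\alpha_{h-1}z_{h-1}\qquad(1\le h\le d).\tag{4.3}$$

For $0\le i<h\le d$, let $T_{J,h,i}\subseteq\mathbf R$ be the set of values of $\alpha_i$ over all $(\alpha_0,\dots,\alpha_{h-1})\in\mathbf R^h$ for which (4.3) holds throughout $C_J$.

The sets $\pi(C_J)$ and $T_{J,h,i}$ are defined by fixed formulas, with the coefficients of the pencils as parameters. Multiplying the polynomials given by Lemma 2.2 (ii), we obtain a nonzero $p\in\mathbf Q[y]$ that vanishes on the boundaries of all these sets. By Section 2.3, we can compute in polynomial time a finite set $\Lambda\subset\mathbf Q$ containing

- a point of each open interval into which the real roots of $p$ divide the line, and
- the number $\tau(\alpha)$ for each root $\alpha$ of $p$ (one value per irreducible factor).

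*Claim. If $C$ contains a rational point, then it contains one on a hyperplane* (4.3) *with all $\alpha_i\in\Lambda$.*

Suppose first that $C$ has nonempty interior. Helly's theorem, applied to the sets $C_j\cap\pi^{-1}(y)$ for each $y$, gives $\pi(C)=\bigcap_J\pi(C_J)$. So each finite endpoint of the interval $\pi(C)$ is a boundary point of some $\pi(C_J)$, and hence a root of $p$. Since $C$ is convex, its interior is dense in it, so $\pi(\operatorname{int}C)$ is a nonempty open interval with the same endpoints. It therefore contains some $r\in\Lambda$. The rational hyperplane $z_1=r$ meets $\operatorname{int}C$, and thus contains a rational point of $C$.

Suppose now that $C$ has empty interior. Helly's theorem, applied to the sets $\operatorname{int}C_j$, gives a $J$ for which $C_J$ has empty interior. Being convex, $C_J$ lies in a hyperplane (4.3). Choose one with $h$ least. Its coefficients are then unique: as $C_J\neq\emptyset$, subtracting two different such equations would give one with smaller $h$. Thus $T_{J,h,i}=\{\alpha_i\}$, so $\alpha_i$ is a root of $p$ and $\tau(\alpha_i)\in\Lambda$. For any rational $z\in C\subseteq C_J$, applying $\tau$ to (4.3) gives

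$$z_h=\tau(\alpha_0)+\tau(\alpha_1)z_1+\dots+\tau(\alpha_{h-1})z_{h-1}.$$

This proves the claim.

There are at most $d|\Lambda|^d$ hyperplanes as in the claim. For each, substitute its equation for $z_h$ in (4.2). This gives polynomially many instances of polynomial size, with pencils of order $k$ in $d-1$ variables, and we solve them by induction. A rational solution of any of them lifts to a rational point of $C$. If none has a rational solution, then by the claim $C$ has no rational point. $\square$

Theorem 1.1 is now proved.

## 5. Further Results.

**5.1. The real number model.** Our algorithm for (P) and (D) uses only graph computations, Gaussian elimination and the evaluation of fixed polynomials. For every fixed minimum fill-in $m$, these two decision problems are therefore polynomial in the real number model as well. In [13] this is proved for $m=0$. For $m\ge1$ it is made conditional there on a real number version of the Khachiyan–Porkolab results, for which a private communication of Porkolab is reported.

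**5.2. An instance with no rational completion.** Laurent [13] asks whether a rational partial matrix with a psd completion always has a rational one, and proves that it does when $m\le1$. A positive answer would make (P) equivalent to the existence of a rational completion. The following example shows that the two questions differ. Related irrationality phenomena occur for polynomial inequalities [4], where the same cubic point is used, and for sums of squares [18].

PROPOSITION 5.1. *There is a rational instance with $n=12$, $S=V$ and minimum fill-in at most 2 that has a psd completion but no rational psd completion.*

*Proof.* Let $\theta:=\sqrt[3]2$ and

$$q_{\alpha,\beta}(z):=\alpha(z_1^2-z_2)-\beta(z_1z_2-2)+z_2^2-2z_1 .$$

Each $q_{\alpha,\beta}$ vanishes at $z^*:=(\theta,\theta^2)$. With $u:=z-z^*$ we have

$$q_{\theta^2,\theta}(z)=\theta^2u_1^2-\theta u_1u_2+u_2^2,$$

which is positive for $u\ne0$. Since $1<\theta<\theta^2<2$, this polynomial is a convex combination of $q_{1,1}$, $q_{2,1}$ and $q_{2,2}$. Hence $z^*$ is the only point where these three are all nonpositive.

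In all three cases $\beta^2<4\alpha$. So the three polynomials can be written as $(z-c_j)^TQ_j(z-c_j)-\rho_j$ for $j=1,2,3$, with rational data and $Q_j$ positive definite. Put

$$M_j(z):=\begin{pmatrix}\rho_j&(z-c_j)^T\\z-c_j&Q_j^{-1}\end{pmatrix},\qquad Z(z):=\begin{pmatrix}\nu&z^T\\z&\nu I_2\end{pmatrix}.$$

By Lemma 2.1, the three matrices $M_j(z)$ are all psd exactly when $z=z^*$. The matrices $B_j:=Z(z)-M_j(z)$ are constant and rational. Choose the integer $\nu$ so large that they are positive definite.

Split $[1,12]$ into triples $V_0=\{1,2,3\}$, $V_1$, $V_2$, $V_3$. For $j=1,2,3$, prescribe the block

$$\begin{pmatrix}Z(z)&B_j\\B_j&B_j\end{pmatrix}$$

on $V_0\cup V_j$, leaving $x_{12}=z_1$ and $x_{13}=z_2$ unspecified. All entries outside these blocks are also unspecified. Adding the edges $\{1,2\}$ and $\{1,3\}$ gives a chordal graph whose maximal cliques are the sets $V_0\cup V_j$. By Lemma 2.1, the $j$th block is psd if and only if $Z(z)-B_j=M_j(z)$ is. So a psd completion exists by Theorem 3.1, and every psd completion has $x_{12}=\sqrt[3]2$. $\square$
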